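# A regularity threshold for the rate $n^{1/3}$ in the recursive computation of invariant distributions

Claude

*Autonomous unpublished manuscript*

The Lamberton–Pagès algorithm approximates the invariant distribution of a diffusion by a weighted average along an Euler scheme. With polynomial steps and independent noise, its best error after $n$ iterations is of order $n^{-1/3}$. We allow arbitrary bounded steps, non-negative weights and dependent or deterministic noise, provided they are chosen without reference to the diffusion or the test function. We consider strongly dissipative, possibly degenerate diffusions with additive noise. Suppose that the derivatives of order $k$ of the drift and of the test function are bounded by $(KE_s(k))^k$, where $E_s$ is the iterate of order $s\in[0,1]$ of the exponential. We show that the best exponent for the $L^2$ error is $1/3$ if $s>1/2$ and $1/2$ if $s<1/2$. Thus no such choice improves the exponent $1/3$ for all smooth problems of this type, whereas a single deterministic sequence of signs gives an error at most $n^{-1/2+o(1)}$ for all those with uniform Gevrey bounds.

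*Keywords:* diffusion process; Euler scheme; invariant distribution; lower bound; quasi-Monte Carlo; vector balancing

## 1. Introduction

This paper asks how far one can accelerate the algorithm of Lamberton and Pagès (2002) for the invariant distribution $\nu$ of a diffusion

$$dY_t=b(Y_t)\,dt+\sigma\,dW_t. \tag{1}$$

Here $b:\mathbb R^d\to\mathbb R^d$ is smooth, $\sigma$ is a constant $d\times q$ matrix and $W$ is a $q$-dimensional Brownian motion. The integer $q\ge1$ is fixed throughout. The algorithm has two parts.

*The scheme.* Starting from $X_0=0$, compute

$$X_k=X_{k-1}+\gamma_kb(X_{k-1})+\sqrt{\gamma_k}\,\sigma U_k,\qquad \Gamma_k:=\gamma_1+\dots+\gamma_k. \tag{2}$$

*The average.* Approximate $\nu(f)$ by $\nu_n(f)$, where

$$\nu_n:=\frac1{H_n}\sum_{k=1}^n\eta_k\delta_{X_{k-1}},\qquad H_n:=\eta_1+\dots+\eta_n, \tag{3}$$

and $\nu_n:=\delta_0$ if $H_n=0$.

For independent, identically distributed noise with vanishing third moments, Lamberton and Pagès found that the best rate among polynomial steps is $n^{1/3}$. They set dependent noise aside, seeing no use for it in their applications. One might nevertheless hope to do better with irregular steps, antithetic or quasi-random noise, or weights computed from the noise.

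To cover all these possibilities, we call a *design* any sequence of random variables $(\gamma_k,\eta_k,U_k)_{k\ge1}$ with values in $[0,1]\times[0,\infty)\times\mathbb R^q$. Its joint law is arbitrary, and it may be deterministic. The same design is used for every *problem* $\pi=(b,\sigma,f)$. We write

$$\operatorname{err}_n(\pi):=\nu_n(f)-\nu(f).$$

The best rate depends on regularity, measured on the following scale. Define an increasing homeomorphism $\mathcal A$ of $[0,\infty)$ by $\mathcal A(x)=x$ on $[0,1]$ and $\mathcal A(x)=1+\mathcal A(\ln x)$ for $x\ge1$. Set

$$E_s(x):=\mathcal A^{-1}(\mathcal A(x)+s),\qquad s\ge0.$$

Then $E_0(x)=x$, $E_1(x)=e^x$ and $E_s\circ E_t=E_{s+t}$. In particular, $E_{1/2}$ is a half-exponential function.

For $s\in[0,1]$ and $K\ge1$, let $\mathcal P_s(d,K)$ be the set of problems in dimension $d$ such that $|b(0)|,|f(0)|,\|\sigma\|\le K$ and

$$(b(x)-b(y)\,|\,x-y)\le-|x-y|^2/K\qquad\text{for all }x,y, \tag{4}$$

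$$\|\partial^\beta b\|_\infty,\ \|\partial^\beta f\|_\infty\le(KE_s(k))^k\qquad\text{whenever }|\beta|=k\ge1. \tag{5}$$

Condition (4) ensures that $\nu$ exists and is unique. Put $\mathcal P_s:=\bigcup_{d,K}\mathcal P_s(d,K)$. Our results, given in full in Section 2, have the following consequence.

**Theorem 1.** *Let $\theta^*(s)$ be the supremum of the numbers $\theta$ for which some design satisfies $\|\operatorname{err}_n(\pi)\|_2=O(n^{-\theta})$ for every $\pi\in\mathcal P_s$. Then*

$$\theta^*(s)=\begin{cases}1/2&\text{if }0\le s<1/2,\\ 1/3&\text{if }1/2<s\le1.\end{cases}$$

The exponent $1/3$ arises as follows. Whatever the noise, an error below $\varepsilon$ forces the scheme to move so slowly that it sees only about $n\varepsilon$ different pasts. We then construct a problem on which the error is at least about $(n\varepsilon)^{-1/2}$.

The threshold comes from the cost of this construction. It uses a perturbation of the drift with $m\approx\ln n$ free parameters. Under (5), such a perturbation has size roughly $1/E_{1-s}(m)$. A test function that oscillates fast enough to detect it has amplitude roughly $1/E_{1-s}(E_{1-s}(m))$. This amplitude is $n^{-o(1)}$ when $s>1/2$.

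Let us compare Theorem 1 with earlier work. For independent noise, the rate $n^{1/3}$ was studied further by Teh *et al.* (2016) and Honoré *et al.* (2020). Faster rates have been obtained by changing (2) or (3). Lemaire *et al.* (2015) and Pagès and Panloup (2018) combine several schemes with coefficients of both signs, and Pagès and Rey (2018) use schemes of higher order. The method analysed by Leimkuhler *et al.* (2014) does have the form (2), with correlated noise. It has a second-order bias for gradient systems.

Quasi-random driving sequences were considered by Hofmann and Mathé (1997) for diffusions, and by Chen *et al.* (2011) and Dick *et al.* (2016) for a fixed Markov chain. The result closest to our upper bound is due to Liu (2023). For a strongly convex potential and a constant step $\gamma$, she obtains the error $C_1n^{-1+\delta}+C_2\gamma^{1/2}$ under a bounded variation hypothesis. The constant $C_1$ depends on a lag that tends to infinity as $\gamma\to0$, so this bound does not by itself give a rate of convergence to $\nu$. On a finite time interval, driving paths that do not depend on the coefficients are the subject of cubature on Wiener space (Lyons and Victoir 2004; Koepernik *et al.* 2026).

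Lower bounds for quadrature problems attached to diffusions appear in Creutzig *et al.* (2009) and Müller-Gronbach and Yaroslavtseva (2016). They concern a finite horizon and other cost models. We know of no earlier lower bound for (2)–(3) that holds for all designs.

The Euclidean norm and inner product are denoted by $|\cdot|$ and $(\cdot|\cdot)$, and $\Delta x_k:=x_k-x_{k-1}$. The positive constants $c,C$ may change from line to line. Our upper bound uses two classical results.

**Theorem 2 (Talagrand 1988).** *Let $u$ be uniform on $\{-1,1\}^N$ and let $A\subset\mathbb R^N$ be closed, convex and non-empty. Then, for $t>0$,*

$$\mathbb P(u\in A)\,\mathbb P(\operatorname{dist}(u,A)>t)\le e^{-t^2/16}.$$

**Theorem 3 (Bárány and Grinberg 1981).** *Let $C_1,\dots,C_p$ be subsets of the unit ball of a real normed space of dimension $N$, each containing $0$ in its convex hull. There exist $y_i\in C_i$ such that $\|y_1+\dots+y_i\|\le2N$ for all $i\le p$.*

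Section 2 states the main results and gives some preliminary estimates. Section 3 shows that an accurate scheme must move slowly. The two lower bounds are derived from this in Sections 4 and 5. Section 6 constructs the sequence of signs, and Section 7 discusses the scope of the results.

## 2. The main results

**Theorem 4.** *There is a constant $K_0$ such that the following holds for every $s\in(1/2,1]$.*

(a) *There exist $n_0$ and a sequence $\varepsilon_n\to0$ such that, for every $n\ge n_0$ and every design,*

$$\sup_{\pi\in\mathcal P_s(3,K_0)}\|\operatorname{err}_n(\pi)\|_2\ge n^{-1/3-\varepsilon_n}.$$

(b) *For every design there is a single problem $\pi\in\mathcal P_s(3,K_0)$ such that*

$$\limsup_n\,n^\theta\|\operatorname{err}_n(\pi)\|_2=+\infty\qquad\text{for all }\theta>1/3.$$

**Theorem 5.** (a) *Let $\gamma_n=\eta_n=n^{-1/2}$. There is a deterministic sequence $U_n\in\{-1,1\}^q$ such that, for all $s\in[0,1/2)$, $d$ and $K$,*

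$$\sup_{\pi\in\mathcal P_s(d,K)}|\operatorname{err}_n(\pi)|\le n^{-1/2+o(1)}.$$

(b) *For every design and every $\theta>1/2$, there is a problem $\pi\in\mathcal P_0$ in dimension $3$ such that $\limsup_nn^\theta\|\operatorname{err}_n(\pi)\|_2=+\infty$.*

**Remark 1.** Theorem 4(a) holds for each $n$ separately, so it covers designs tuned to a known number of iterations.

**Remark 2.** In the lower bounds, the condition $\gamma_k\le1$ may be replaced by $\gamma_k\le\bar\gamma$ for any constant $\bar\gamma$, at the cost of changing $K_0$. Indeed, (2) is unchanged when $(\gamma_k,b,\sigma)$ is replaced by $(\gamma_k/\bar\gamma,\bar\gamma b,\sqrt{\bar\gamma}\,\sigma)$.

### 2.1. The regularity scale

For a non-negative function $F$ of a large variable $x$, define its *level* by

$$\operatorname{lev}F:=\limsup_{x\to\infty}\big(\mathcal A(F(x))-\mathcal A(x)\big).$$

Constants have level $-\infty$ and the identity has level $0$.

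**Lemma 1.** (a) *The levels of $F+G$ and $FG$ are at most $\max(\operatorname{lev}F,\operatorname{lev}G)$.*

(b) *We have $\operatorname{lev}E_s(F)=\operatorname{lev}F+s$. If $F\ge1$, then $\operatorname{lev}\ln F=\operatorname{lev}F-1$.*

(c) *If $\operatorname{lev}F<0$, then $F\le x^{o(1)}$. If $\operatorname{lev}F<1$, then $F\le e^{o(x)}$. If $\operatorname{lev}F<s$, then $F=o(E_s(x))$.*

*Proof.* The function $\mathcal A$ is $1$-Lipschitz. For $p>0$ and large $x$, we have $\mathcal A(x^p)=3+\mathcal A(\ln(\ln p+\ln\ln x))$. Hence

$$\mathcal A(x^p)-\mathcal A(x)\to0. \tag{6}$$

Since $F+G$ and $FG$ are at most $\max(F,G,2)^2$, this gives (a). Part (b) follows from the definitions. The first assertion of (c) follows from (6) with $p$ small, and the second from the first, applied to $\ln\max(F,1)$. For the third, (a) shows that $CF\le E_s(x)$ eventually, for every constant $C$. □

The class $\mathcal P_0$ consists of analytic problems with a uniform radius of analyticity. By Lemma 1, $E_s$ grows faster than every power when $s>0$. Uniform Gevrey bounds, of the form $(Kk^p)^k$, therefore imply (5) for every $s>0$, with a larger $K$.

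### 2.2. Independent noise

The next lemma is standard; the method is that of Talay (1990).

**Lemma 2.** *There exist $c,C,\gamma_*>0$, depending only on $d,K,q$, such that the following holds for $\pi\in\mathcal P_1(d,K)$.*

(a) *For $\gamma\le\gamma_*$, the map $x\mapsto x+\gamma b(x)$ is $(1-c\gamma)$-Lipschitz.*

(b) *Let the steps be deterministic and at most $\gamma_*$, and let the $U_k$ be independent and uniform on $\{-1,1\}^q$. If (2) is started from $x$, then*

$$|\mathbb Ef(X_n)-\nu(f)|\le C(1+|x|^4)\Big(e^{-c\Gamma_n}+\sum_{k=1}^n\gamma_k^2e^{-c(\Gamma_n-\Gamma_k)}\Big).$$

*Proof.* For (a), expand the square and use (4) and the Lipschitz bound on $b$.

For (b), let $P_t$ be the semigroup of (1) and $\mathcal L$ its generator. By (4), the first derivative of the flow $x\mapsto Y_t^x$ is bounded by $e^{-t/K}$. The derivatives of orders $2,3,4$ solve the same linear equation, with sources that are $O(e^{-2t/K})$ by induction. Hence the derivatives of $P_tf$ of orders $1$ to $4$ are $O(e^{-t/K})$, and $|P_tf(x)-\nu(f)|\le C(1+|x|)e^{-t/K}$.

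Suppose that the derivatives of $\varphi$ of orders $1$ to $4$ are bounded by $1$. By the formulas of Taylor and Itô, both $\mathbb E\varphi(y+\gamma b(y)+\sqrt\gamma\sigma U_1)$ and $P_\gamma\varphi(y)$ equal $\varphi(y)+\gamma\mathcal L\varphi(y)+O(\gamma^2(1+|y|^4))$. Moreover, (a) gives $\mathbb E|X_k|^4\le(1-c\gamma_k)\mathbb E|X_{k-1}|^4+C\gamma_k$. It remains to sum the increments of $k\mapsto\mathbb EP_{\Gamma_n-\Gamma_k}f(X_k)$. □

*Proof of Theorem 1, given Theorems 4 and 5.* The classes $\mathcal P_s$ increase with $s$, so we need only check that the exponent $1/3$ is attained on $\mathcal P_1$. Take independent signs and $\gamma_k=\eta_k=k^{-1/3}$. The finitely many steps larger than $\gamma_*$ affect only the constants. Lemma 2(b) gives $\mathbb Ef(X_k)-\nu(f)=O(\gamma_k)$, so the bias is $O(n^{-1/3})$.

By Lemma 2(a), changing $U_k$ changes $\sum_j\gamma_jf(X_{j-1})$ by at most $C\sqrt{\gamma_k}$. The Efron–Stein inequality then gives $\operatorname{var}\nu_n(f)\le C/\Gamma_n=O(n^{-2/3})$. □

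## 3. An accurate scheme moves slowly

The statements of this section hold for every design and every outcome. In Sections 3–5 we use only the first coordinates $W^1$ and $U_k^1$ of the noise. We write $\nu_n=\sum_{k<n}p_k\delta_{X_k}$, where the $p_k\ge0$ depend on $n$ and sum to $1$.

Starting from $\Xi_0=0$ and $L_0=0$, define

$$\Xi_k=(1-\gamma_k)\Xi_{k-1}+\sqrt{\gamma_k}\,U_k^1,\qquad L_k=(1-\gamma_k)L_{k-1}+\gamma_k\delta_{\Xi_{k-1}}.$$

Each $L_k$ is a positive measure on $\mathbb R$ of mass at most $1$. Let $(\xi_t)_{t\le0}$ be a stationary solution of $d\xi=-\xi\,dt+dW^1$, and put

$$L:=\int_{-\infty}^0e^t\delta_{\xi_t}\,dt.$$

For bounded $1$-Lipschitz functions $g,\tilde g$, consider the system

$$S(g,\tilde g):\qquad d\xi=-\xi\,dt+dW^1,\quad dy=(g(\xi)-y)\,dt,\quad dz=(\tilde g(\xi)-z)\,dt.$$

It satisfies (4) with $K=4$. Its Euler scheme is $(\Xi_k,L_k(g),L_k(\tilde g))$, and its invariant distribution is the law of $(\xi_0,L(g),L(\tilde g))$.

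The map $\phi=(\phi_1,\phi_2):=(\tanh,1/\cosh)$ sends $\mathbb R$ injectively into the unit circle. Set $Z_k:=L_k(\phi)$, a point of the closed unit disc, and define

$$D_0:=0,\qquad D_k:=(1-\gamma_k)D_{k-1}+|\Delta Z_k|^2,\qquad\bar D_n:=\sum_{k<n}p_kD_k.$$

The first lemma uses a familiar fact: the explicit Euler method leaves a convex invariant curve on one side (see Hairer *et al.* 2006).

**Lemma 3.** *There are two fixed problems $\pi_1,\pi_2\in\mathcal P_0$ in dimension $3$ and an absolute constant $C$ such that*

$$\bar D_n\le C\big(\operatorname{err}_n(\pi_1)+\operatorname{err}_n(\pi_2)\big).$$

*Proof.* Let $\Phi(y):=\kappa(e^{-y^2/4}-1)$ with $0<\kappa\le1$. The problem $\pi_i$ consists of the equation for $\xi$, the equations

$$dy=(\phi_i(\xi)-y)\,dt,\qquad dz=\big(\Phi'(y)(\phi_i(\xi)-y)+\Phi(y)-z\big)dt,$$

and the test function $f=\sin(z-\Phi(y))$. Both $f$ and the nonlinear part of the drift are bounded and holomorphic in a complex strip. Cauchy's estimates give (5) with $s=0$. We fix $\kappa$ small enough for (4) to hold.

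Along the diffusion, $z-\Phi(y)$ is a multiple of $e^{-t}$. Hence $\nu(f)=0$. Along the scheme, $y_k=L_k(\phi_i)\in[-1,1]$, and $\rho_k:=z_k-\Phi(y_k)$ satisfies $\rho_0=0$ and

$$\rho_k=(1-\gamma_k)\rho_{k-1}+\big[\Phi(y_{k-1})+\Phi'(y_{k-1})\Delta y_k-\Phi(y_k)\big].$$

On $[-1,1]$ we have $\kappa/6\le-\Phi''\le\kappa/2$. The bracket therefore lies between $\kappa|\Delta y_k|^2/12$ and $\kappa|\Delta y_k|^2/4\le\kappa\gamma_k$. It follows that $0\le\rho_k\le\kappa$, so $f(X_k)\ge\rho_k/2$. The sum of the two sequences $\rho_k$, for $i=1,2$, is at least $\kappa D_k/12$. Averaging with the weights $p_k$ proves the lemma. □

**Lemma 4.** *Let $0<\delta\le1/2$ and $i\le k$, and assume that $(k-i)D_k\le\delta^6/8$. Then $\Gamma_k-\Gamma_i\le\delta$ or $1-|Z_k|\le\delta^2$.*

*Proof.* Suppose that $\Gamma_k-\Gamma_i>\delta$, and let $j\ge i$ be the largest index with $\Gamma_k-\Gamma_j>\delta$. For $j<l\le k$, the coefficient of $|\Delta Z_l|^2$ in $D_k$ is

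$$\prod_{l<l'\le k}(1-\gamma_{l'})\ge1-(\Gamma_k-\Gamma_l)\ge1/2.$$

By the Cauchy–Schwarz inequality,

$$\Sigma:=\sum_{j<l\le k}|\Delta Z_l|\le\sqrt{2(k-i)D_k}\le\delta^3/2.$$

Since $|\phi|=1$, we also have

$$|\Delta Z_l|=\gamma_l|\phi(\Xi_{l-1})-Z_{l-1}|\ge\gamma_l(1-|Z_k|-\Sigma)_+.$$

Summing over $l$ gives $1-|Z_k|\le\Sigma+\Sigma/\delta\le\delta^2$. □

For finite measures on $\mathbb R$, put $\mathsf d(\mu,\mu'):=\sup_G|\mu(G\circ\phi)-\mu'(G\circ\phi)|$. The supremum is over the $1$-Lipschitz functions $G$ from the unit circle, with the Euclidean distance, to $[-1,1]$.

**Lemma 5.** *Let $\varepsilon>0$ and $0<\delta\le1/2$. The set $\{k<n:D_k\le\varepsilon\}$ can be partitioned into at most $C(1+n\varepsilon)\delta^{-6}$ classes, within each of which $\mathsf d(L_k,L_{k'})\le5\delta$.*

*Proof.* Cut $\{0,\dots,n-1\}$ into blocks of $1+\lfloor\delta^6/(8\varepsilon)\rfloor$ consecutive integers, the last possibly shorter. There are at most $1+8n\varepsilon\delta^{-6}$ blocks. If $D_k\le\varepsilon$ and $i$ is the first index in the block of $k$, then Lemma 4 applies.

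When $\Gamma_k-\Gamma_i\le\delta$, we have $\mathsf d(L_k,L_i)\le2\delta$. These indices form one class per block.

For the other indices, put $v_k:=Z_k/|Z_k|$. Then

$$1-L_k(\mathbb R)+\tfrac12L_k(|\phi-v_k|^2)=1-|Z_k|\le\delta^2.$$

Hence $|L_k(G\circ\phi)-G(v_k)|\le\delta^2+\sqrt2\,\delta\le2\delta$ for every admissible $G$. Divide the circle into at most $C/\delta$ arcs of length at most $\delta$, and sort these indices by the arc containing $v_k$. □

## 4. The lower bound above the threshold

Fix $s\in(1/2,1]$. For a smooth function $F$, set

$$\|F\|_{(s)}:=\sup_{|\beta|\ge0}\frac{\|\partial^\beta F\|_\infty}{E_s(|\beta|)^{|\beta|}}.$$

Let $\mathcal B$ be the Banach space of real functions on $\mathbb R^3$ with finite norm. Let $\mathcal G$ be the closure, for this norm, of the compactly supported real functions on $\mathbb R$ with finite norm. Let $\mathcal G_1$ be the open ball of radius $1/3$ about $0$ in $\mathcal G$. Its elements are $1$-Lipschitz, because $E_s(1)\le e$.

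Put $h:=1-\tanh$. This function is positive and decreasing, and $h(x)\sim2e^{-2x}$ as $x\to+\infty$. We write $\operatorname{err}_n(g,f)$ for the error on the system $S(h,g)$ with test function $f$, extended linearly to complex $f$. Choose $K_0$ so that $\mathcal P_s(3,K_0)$ contains $\pi_1$, $\pi_2$, and all these problems with $g\in\mathcal G_1$, $f\in\mathcal B$ and $\|f\|_{(s)}\le1$. This choice can be made independently of $s$.

### 4.1. A family of problems

Fix two functions whose derivatives of order $k\ge1$ are bounded by $(Ck^2)^k$:

- $\chi:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$;
- $\psi:\mathbb R\to[-1,1]$, supported in $(-1/2,1/2)$, with $\psi(x)=x$ on $[-1/4,1/4]$.

The usual cut-off functions built from $e^{-1/x}$ have these bounds. For large $n$, set

$$m:=\lceil\ln n\rceil,\qquad\lambda:=E_{1/2}(m),\qquad a:=\ln\lambda.$$

Then $a\to\infty$, and Lemma 1 gives $\lambda=n^{o(1)}$ and $a=m^{o(1)}$. For $1\le j\le m$, put

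$$x_j:=a+\frac{j-1/2}m,\qquad g_j(x):=\frac1m\psi(m(x-x_j)),\qquad\mathbf g:=(g_1,\dots,g_m).$$

The $g_j$ have disjoint supports in $[a,a+1]$. Given a compactly supported $g^0\in\mathcal G_1$, define

$$g^\tau:=g^0+\lambda^{-1}(\tau|\mathbf g),\qquad\tau\in[-m^7,m^7]^m,$$

$$w(x,y):=\chi(x-a+1)\,\chi\Big(\frac{2y}{h(a+2)}-1\Big),\qquad f_n(x,y,z):=w(x,y)e^{i\lambda z}.$$

The factor $w$ selects pasts that have just crossed $[a,a+1]$ and have been little affected by $g^0$.

Let $\varrho$ be the law of $m$ independent variables with the symmetric triangular density on $[-m^7,m^7]$. Its characteristic function is the Fejér kernel

$$\mathcal K(z)=\prod_{j=1}^m\Big(\frac{\sin(m^7z_j/2)}{m^7z_j/2}\Big)^2\ge0.$$

**Proposition 1.** *There exist $n_0$ and $\varepsilon_n\to0$, depending only on $s$ and $g^0$, such that for $n\ge n_0$, every design and every outcome,*

$$\bar D_n^2+|\operatorname{err}_n(g^0,f_n)|^2+\int|\operatorname{err}_n(g^\tau,f_n)|^2\varrho(d\tau)\ge n^{-2/3-\varepsilon_n}.$$

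We need two lemmas. The assumption $s>1/2$ enters through the first, which also shows that $g^\tau\in\mathcal G_1$ for large $n$.

**Lemma 6.** *We have $\sup_\tau\|g^\tau-g^0\|_{(s)}\to0$ and $\|f_n\|_{(s)}\le n^{o(1)}$.*

*Proof.* Levels are taken with respect to $m$. Suppose that $|F|\le1$ and that the derivatives of $F$ of order $k\ge1$ are bounded by $(Mk^2)^k$, where $M=M(m)\ge1$ has level at most $t$. We claim that

$$\operatorname{lev}\|F\|_{(s)}\le t+1-s. \tag{7}$$

Let $0<s'<s$. By Lemma 1, $E_s(k)\ge k^2E_{s'}(k)$ for large $k$. Hence $(Mk^2/E_s(k))^k\le1$ for all $k\ge k_*$, where $k_*=k_*(m)\ge1$ has level at most $t-s'$. For $k<k_*$, this quantity is at most $\exp(k_*\ln(Mk_*^2))$, which has level at most $t+1-s'$. Letting $s'\uparrow s$ proves (7).

For $g_j$ we may take $M=Cm$, so $t=0$. Thus $m^8\max_j\|g_j\|_{(s)}$ has level at most $1-s<1/2$, and is $o(\lambda)$. For $f_n$ we may take $M=C\lambda^2$, so $t=1/2$. Thus $\|f_n\|_{(s)}$ has level at most $3/2-s<1$, and is at most $e^{o(m)}$. □

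**Lemma 7.** *For large $n$:*

(a) $\mathbb E\,w(\xi_0,L(h))\ge e^{-Ca^3}=n^{-o(1)}$;

(b) $\sup_{z\in\mathbb R^m}\mathbb E\big[w(\xi_0,L(h))\,\mathcal K(L(\mathbf g)-z)\big]\le n^{-2}$.

*Proof.* (a) Let $T:=3a$ and $t_0:=e^{-12}$. Let $\varphi$ equal $a+6$ on $[-T,-t_0]$ and decrease affinely to $a-2$ on $[-t_0,0]$. If $|\xi-\varphi|\le1$ on $[-T,0]$, then $\xi_0\le a-1$ and, for large $a$,

$$L(h)\le2e^{-T}+h(a+5)+t_0h(a-3)\le h(a+2)/2.$$

So $w(\xi_0,L(h))=1$ on this event. The squared Cameron–Martin norm of $\varphi$ is

$$2\varphi(-T)^2+\int_{-T}^0(\varphi'+\varphi)^2dt\le Ca^3.$$

By the Cameron–Martin formula, symmetry and Jensen's inequality, the event has probability at least $e^{-Ca^3}\,\mathbb P(\sup_{[-T,0]}|\xi|\le1)$. The last probability is at least $e^{-CT}$, by the Markov property.

(b) If $w(\xi_0,L(h))>0$, then $\xi_0<a$ and $L(h)<h(a+2)$. The path must then reach $a+1$ during $[-1,0]$, since otherwise $L(h)\ge(1-e^{-1})h(a+1)>h(a+2)$. It therefore visits every $x_j$ during $[-1,0]$.

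Divide $[-1,0]$ into $m^4$ equal intervals. Let $\Omega_m$ be the event that $\xi$ oscillates by at most $1/(8m)$ on each of them. Gaussian maximal inequalities give $\mathbb P(\Omega_m^c)\le Cm^4e^{-cm^2}$.

Let $I_j$ be the first interval, if any, at whose left endpoint $|\xi-x_j|\le1/(8m)$. These intervals are distinct, and they are determined by the values of $\xi$ on the grid. On $\Omega_m\cap\{w>0\}$ they all exist, and $|\xi-x_j|\le1/(4m)$ throughout $I_j$. On this event, $L(g_j)=N_j+R_j$, where

$$N_j:=\int_{I_j}e^t(\xi_t-x_j)\,dt,\qquad R_j:=\int_{(-\infty,0]\setminus\bigcup_iI_i}e^tg_j(\xi_t)\,dt.$$

Condition on grid values for which all the $I_j$ exist, and on the path outside these intervals. The $R_j$ are then fixed, and the pieces of path on the $I_j$ are independent Ornstein–Uhlenbeck bridges. A bridge of duration $\delta=m^{-4}$ has covariance $\sinh(u)\sinh(\delta-v)/\sinh\delta$ for $0\le u\le v\le\delta$. So the $N_j$ are independent Gaussian variables with variances at least $cm^{-12}$, and their densities are at most $Cm^6$.

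Each factor of $\mathcal K$ has integral $2\pi m^{-7}$. The conditional expectation of $\mathcal K((N_j+R_j-z_j)_j)$ is therefore at most $(C/m)^m$. The expectation in (b) is thus at most $(C/m)^m+Cm^4e^{-cm^2}\le n^{-2}$. □

### 4.2. Proof of the lower bound

We use the positivity of the Fejér kernel as in the theory of irregularities of distribution (see Montgomery 1994).

*Proof of Proposition 1.* Define two complex measures on $\mathbb R^m$ by

$$\tilde\mu:=\sum_{k<n}p_k\,w(\Xi_k,L_k(h))\,e^{i\lambda L_k(g^0)}\delta_{L_k(\mathbf g)},\qquad\tilde\mu_\infty:=\mathbb E\big[w(\xi_0,L(h))\,e^{i\lambda L(g^0)}\delta_{L(\mathbf g)}\big].$$

Then

$$\operatorname{err}_n(g^\tau,f_n)=\int e^{i(\tau|z)}(\tilde\mu-\tilde\mu_\infty)(dz).$$

Let $\mu$ and $\mu_\infty$ be their real parts. For a real measure $\mu'$, write $\|\mu'\|_{\mathcal K}^2:=\iint\mathcal K(z-z')\mu'(dz)\mu'(dz')$. This is the squared $L^2(\varrho)$ norm of its Fourier transform. Since $\mathcal K$ is real and even, the contributions of the real and imaginary parts of $\tilde\mu-\tilde\mu_\infty$ add. Hence

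$$\int|\operatorname{err}_n(g^\tau,f_n)|^2\varrho(d\tau)\ge\|\mu-\mu_\infty\|_{\mathcal K}^2. \tag{8}$$

As $g^0$ has compact support, $|g^0|\le C_0h$ for some $C_0$. Whenever $w(\Xi_k,L_k(h))>0$, we therefore have

$$\lambda|L_k(g^0)|\le C_0\lambda h(a+2)\le1$$

for large $n$. The same holds for $L$. Since $\cos1>1/2$, both $\mu$ and $\mu_\infty$ are positive measures. Lemma 7 gives

$$p:=\mu_\infty(\mathbb R^m)\ge n^{-o(1)},\qquad\|\mu_\infty\|_{\mathcal K}\le1/n.$$

If $\bar D_n>n^{-1/3}$ or $|\operatorname{err}_n(g^0,f_n)|>p/4$, the conclusion holds. Assume that neither is the case. Then $\mu(\mathbb R^m)\ge3p/4$. Put $\varepsilon:=4n^{-1/3}/p$. By Markov's inequality, the indices with $D_k>\varepsilon$ have total weight at most $p/4$. The other indices therefore carry at least $p/2$ of the mass of $\mu$.

We have $g_j=G_j\circ\phi$, where $G_j(v):=g_j(\operatorname{artanh}v_1)$, extended by $0$ at $v_1=\pm1$. The function $G_j$ is bounded by $1$ and is $C\lambda^2$-Lipschitz. Apply Lemma 5 with $\delta=cm^{-8}\lambda^{-2}$ and $c$ small. It splits $\{k<n:D_k\le\varepsilon\}$ into $N\le n^{2/3+o(1)}$ classes, within each of which

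$$\max_j|L_k(g_j)-L_{k'}(g_j)|\le m^{-8}.$$

For such a pair, $|(\tau|L_k(\mathbf g)-L_{k'}(\mathbf g))|\le1$ on the support of $\varrho$. Thus $\mathcal K(L_k(\mathbf g)-L_{k'}(\mathbf g))\ge1/2$. All other pairs contribute non-negative terms to $\|\mu\|_{\mathcal K}^2$. By the Cauchy–Schwarz inequality over the classes,

$$\|\mu\|_{\mathcal K}^2\ge\frac1{2N}\Big(\frac p2\Big)^2\ge n^{-2/3-o(1)}.$$

The triangle inequality and (8) complete the proof. None of the $o(1)$ terms depends on the design or the outcome. □

*Proof of Theorem 4.* (a) Take $g^0=0$ and take expectations in Proposition 1. Let $\mathcal E_n$ be the supremum in (a). By Lemma 3, $\mathbb E\bar D_n^2\le C\mathcal E_n^2$. By Lemma 6, applied to the real and imaginary parts of $f_n$, the other two terms have expectation at most $n^{o(1)}\mathcal E_n^2$. This proves (a).

(b) Suppose that every problem in $\mathcal P_s(3,K_0)$ has $L^2$ error $O(n^{-\theta})$ for some $\theta>1/3$ depending on the problem. By Lemma 3, $\|\bar D_n\|_2=O(n^{-\theta_0})$ for some $\theta_0>1/3$.

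Let $\mathcal O$ be the product of $\mathcal G_1$ and the open unit ball of $\mathcal B$. It is the union of the sets

$$\mathcal O_j:=\{(g,f)\in\mathcal O:\ \|\operatorname{err}_n(g,f)\|_2\le jn^{-1/3-1/j}\text{ for all }n\},\qquad j\ge1.$$

These sets are closed in $\mathcal O$, because on $\mathcal O$

$$|\operatorname{err}_n(g,f)-\operatorname{err}_n(\tilde g,\tilde f)|\le2\|f-\tilde f\|_\infty+6\|g-\tilde g\|_\infty.$$

By Baire's theorem, some $\mathcal O_j$ contains a product of two open balls. By density, we may centre the first at a compactly supported $g^0$. Since the error is linear in $f$,

$$\|\operatorname{err}_n(g,f)\|_2\le C\|f\|_{(s)}\,n^{-1/3-1/j}$$

for all $g$ in this first ball, all $f\in\mathcal B$ and all $n$. By Lemma 6, the left-hand side in Proposition 1 then has expectation $O(n^{-2/3-c})$ for some $c>0$. This is a contradiction. □

## 5. The lower bound for analytic problems

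*Proof of Theorem 5(b).* Suppose that $\|\operatorname{err}_n(\pi)\|_2=O(n^{-\theta})$ for every three-dimensional $\pi\in\mathcal P_0$. Choose $\theta'$ with $1/2<\theta'<\min(\theta,1)$.

Put $Z:=L(\phi)$. Almost surely $L$ is not a Dirac mass, so $|Z|<1$. Also, $Z$ is not constant, since $\mathbb E[\xi_0L(\tanh)]>0$. For $v$ in the closed unit disc, let

$$F_v(z):=(1-|z|^2)\,|z-v|^2e^{-|z|^2}.$$

By compactness, $2c_0:=\min_v\mathbb EF_v(Z)>0$.

Fix $\delta\le1/2$ with $8\delta^2\le c_0$. In either alternative of Lemma 4, $F_{Z_i}(Z_k)\le8\delta^2$. Since $F_v\le4$ on the disc, we obtain

$$F_{Z_i}(Z_k)\le c_0+C(k-i)D_k\qquad\text{for all }i\le k. \tag{9}$$

Define

$$\zeta_n:=\bar D_n+\sup_v\Big|\sum_{k<n}p_kF_v(Z_k)-\mathbb EF_v(Z)\Big|.$$

The $F_v$ are combinations, with bounded coefficients, of four fixed functions. Each of these, with the system $S(\phi_1,\phi_2)$, forms a problem in $\mathcal P_0$. Together with Lemma 3, this gives $\mathbb E\zeta_n=O(n^{-\theta})$. We may therefore fix an outcome at which $\sum_nn^{\theta'-1}\zeta_n<\infty$. At this outcome,

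$$\sum_{N\le n\le8N}\zeta_n\le CN^{1-\theta'}\qquad\text{for all }N. \tag{10}$$

If all the products $\eta_kD_{k-1}$ vanished, (9) with $i=0$ would give $\zeta_n\ge c_0$ for all $n$, contrary to (10). Hence $\zeta_n\ge\bar D_n\ge c/H_n$ for large $n$, and (10) yields $H_{8N}\ge cN^{\theta'}$. Since $\theta'>1/2$, there are infinitely many $N$ with $H_{4N}\ge\sqrt2H_{2N}>0$.

Take such an $N$. By (10), there is $N'\in[4N,8N]$ with $\zeta_{N'}\le CN^{-\theta'}$. Let $M:=\lceil\sqrt N\rceil$. For $N\le n<N'$, put $n':=\min(n+M,N')$. The definition of $\zeta_n$ gives

$$\sum_{n<k\le n'}\eta_kF_{Z_n}(Z_{k-1})\ge2c_0(H_{n'}-H_n)-H_{N'}(\zeta_n+\zeta_{n'}).$$

Comparing with (9), we find

$$c_0(H_{n'}-H_n)\le H_{N'}(\zeta_n+\zeta_{n'})+CM\sum_{n<k\le n'}\eta_kD_{k-1}.$$

Sum over $n$. Every $k$ belongs to at most $M$ of the intervals $(n,n']$, and every $k\in(2N,N']$ belongs to exactly $M$. Thus

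$$c_0M(H_{N'}-H_{2N})\le H_{N'}\Big(2\sum_{N\le n\le8N}\zeta_n+CM^2\zeta_{N'}\Big)\le CH_{N'}N^{1-\theta'}.$$

The left-hand side is at least $c\sqrt NH_{N'}$. This is impossible for large $N$. □

## 6. Construction of the noise below the threshold

Fix $s\in[0,1/2)$, $d$ and $K$, and write $\mathcal P:=\mathcal P_s(d,K)$ and $r:=d+q$. In this section $\ell$ is a large integer. Constants, $o(\cdot)$ terms and the meaning of "large" depend only on $s,d,K,q$.

We first show that the outputs of the scheme, viewed as functions of the problem, lie close to a space of small dimension. We then balance them in that space.

### 6.1. Linear approximation of the outputs

An *input* is a finite sequence of steps $\gamma_1,\dots,\gamma_M>0$ and noise values $u_1,\dots,u_M\in\mathbb R^q$. Define $\Xi_k(u)\in\mathbb R^q$ by $\Xi_0(u)=0$ and

$$\Xi_k(u)=(1-\gamma_k)\Xi_{k-1}(u)+\sqrt{\gamma_k}\,u_k.$$

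Put $R:=(\ln\ell)^2$. The input is *tame* if all $\gamma_k\le1/\ell$, if $\Gamma_M\le\ell R$, and if $u=v+w$ with

$$\max_k|\Xi_k(v)|\le R,\qquad\sum_k|w_k|^2\le\ell R.$$

Initial segments of tame inputs are tame.

**Proposition 2.** *For large $\ell$, there is a linear space $\mathcal V_\ell$ of bounded real functions on $\mathcal P$, with $\ln\dim\mathcal V_\ell=o(\ell)$, which has the following property. For every tame input, the function $\pi\mapsto f(X_M)$ is within $e^{-\ell}$ of an element of $\mathcal V_\ell$ in the uniform norm.*

Write $\Xi_k=\Xi_k(u)$, $V_k:=X_k-\sigma\Xi_k$ and $P_k:=(\Xi_k,V_k)\in\mathbb R^r$. Set

$$B(\xi,y):=b(y+\sigma\xi)+\sigma\xi,\qquad F(\xi,y):=f(y+\sigma\xi),\qquad\Psi:=(B,F).$$

Then $V_k=V_{k-1}+\gamma_kB(P_{k-1})$ and $f(X_M)=F(P_M)$. We have $|\Psi(0)|\le C$, and the derivatives of $\Psi$ of order $k\ge1$ are bounded by $(CE_s(k))^k$. By Lemma 2(a),

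$$y\mapsto y+\gamma_kB(\xi,y)\quad\text{is }(1-c\gamma_k)\text{-Lipschitz for every }\xi. \tag{11}$$

**Lemma 8.** *For a tame input and $\pi\in\mathcal P$, we have $\max_k|P_k|\le\ell/2$. The points $P_0,\dots,P_M$ can be covered by at most $\ell^{r/(r+1)+o(1)}$ unit balls.*

*Proof.* Suppose that $x_0=0$ and $0\le x_k\le(1-c\gamma_k)x_{k-1}+\gamma_ky_k$. By convexity, $x_k^2\le(1-c\gamma_k)x_{k-1}^2+\gamma_ky_k^2/c$. Summing gives

$$\max_kx_k^2+\sum_k\gamma_kx_{k-1}^2\le C\sum_k\gamma_ky_k^2.$$

Apply this first to $x_k=|\Xi_k(w)|$, with $y_k=|w_k|/\sqrt{\gamma_k}$. Then use (11) to apply it to $x_k=|V_k|$, with $y_k=C(R+|\Xi_{k-1}(w)|)$. For $P_k':=(\Xi_k(w),V_k)$, we obtain

$$\max_k|P_k'|^2+\sum_k\gamma_k|P_{k-1}'|^2+\sum_k\frac{|\Delta P_k'|^2}{\gamma_k}\le C\ell R^3.$$

The bound on the last sum follows from the preceding one and the two recursions. As $|P_k-P_k'|\le R$, the first assertion holds. We also get $|\Delta P_k'|\le CR^{3/2}$ and, by the Cauchy–Schwarz inequality,

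$$\sum_k|P_{k-1}'|\,|\Delta P_k'|\le C\ell R^3.$$

Let $\rho:=\ell^{1/(r+1)}$. The segments $[P_{k-1}',P_k']$ with $|P_{k-1}'|>\rho$ have total length at most $C\ell R^3/\rho$. Each maximal chain of consecutive such segments starts in the ball of radius $\rho+CR^{3/2}$ about $0$. Place marks along each chain at arc lengths $1,2,\dots$. Every $P_k'$ is within distance $1$ of this ball or of a mark. The $P_k$ are therefore covered by $CR^r(\rho^r+\ell R^3/\rho)$ unit balls. □

The next proof combines a finite covering with holomorphic dependence on the coefficients, an idea used by Cohen and DeVore (2016) to bound Kolmogorov widths. Lemma 8 keeps the covering small although the state space is unbounded.

*Proof of Proposition 2.* **Step 1: two scales.** Let $\Lambda$ be the least power of two with $\Lambda\ge\ell E_s(\ell)$. Put $J:=\lceil(\ln\Lambda)^2\rceil$, and let $\Lambda_1$ be the least power of two with $\Lambda_1\ge JE_s(J)$. By Lemma 1, their levels with respect to $\ell$ satisfy

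$$\operatorname{lev}\Lambda\le s,\qquad\operatorname{lev}J\le s-1,\qquad\operatorname{lev}\Lambda_1\le2s-1<0.$$

This is where $s<1/2$ is used. It follows that $J$ and $\Lambda_1$ are $\ell^{o(1)}$. In particular, $J<\ell$ and $\Lambda_1\le\Lambda^{1/3}$. Note also that $e^{-J}$ is eventually smaller than any fixed power of $1/\Lambda$.

Partition $[-\ell,\ell)^r$ into half-open dyadic *coarse* cubes $Q$ of side $1/\Lambda_1$. Subdivide these into *fine* cubes $S$ of side $1/\Lambda$. Denote the centres by $x_Q$ and $x_S$. Define

$$\bar\Psi_Q(x):=\sum_{|\beta|<J}a_{Q,\beta}\frac{(x-x_Q)^\beta}{\beta!},$$

where $a_{Q,\beta}$ is $\partial^\beta\Psi(x_Q)$ with each coordinate rounded down to a multiple of $e^{-J}$. There are at most $CJ^r$ scalar coefficients, each bounded by $C\ell+\Lambda_1^J$. Hence, as $\pi$ and $Q$ vary, the pair $(Q,\bar\Psi_Q)$ takes at most $\exp(\ell^{o(1)})$ values.

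We claim that, for $x\in Q$ and $|\beta|<\ell$,

$$\Lambda^{-|\beta|}\,|\partial^\beta(\Psi-\bar\Psi_Q)(x)|\le Ce^{-J}. \tag{12}$$

Rounding contributes at most $Ce^{-J}$. If $k=|\beta|<J$, the Taylor remainder contributes at most

$$\Lambda^{-k}(CE_s(J))^J\Lambda_1^{k-J}\le(C/J)^J.$$

If $J\le k<\ell$, the polynomial has zero derivative, and the left-hand side of (12) is at most $(CE_s(k)/\Lambda)^k\le(C/\ell)^k\le e^{-J}$. This proves (12).

**Step 2: complex parameters.** For $S\subset Q$ and $|\beta|<\ell$, set

$$t_{S,\beta}(\pi):=\Lambda^{-|\beta|}\partial^\beta(\Psi-\bar\Psi_Q)(x_S).$$

These form a vector $t(\pi)\in\mathbb R^N$, with $N\le\Lambda^C$ and $|t(\pi)|_\infty\le Ce^{-J}$. For $t\in\mathbb C^N$ with $|t|_\infty\le\Lambda^{-2}$, define

$$\Psi_S^t(x)=(B_S^t,F_S^t)(x):=\bar\Psi_Q(x)+\sum_{|\beta|<\ell}t_{S,\beta}\frac{(\Lambda(x-x_S))^\beta}{\beta!}.$$

Let $\Omega_S:=\{x\in\mathbb C^r:|x-x_S|_\infty\le1/\Lambda\}$. For $t=t(\pi)$, the polynomial $\Psi_S^t$ is the Taylor polynomial of $\Psi$ at $x_S$ of degree $\ell-1$. Hence

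$$|\Psi_S^{t(\pi)}-\Psi|\le(C/\ell)^\ell\le e^{-2\ell}\qquad\text{on }\Omega_S\cap\mathbb R^r. \tag{13}$$

For $2\le k<\ell$, we have $(CE_s(k)/\Lambda)^k=O(\Lambda^{-2})$. This is clear for $k=2$. It follows from $CE_s(k)\le\Lambda^{1/3}$ for $3\le k<J$, and from Step 1 for $k\ge J$. Since $|t-t(\pi)|_\infty\le2\Lambda^{-2}$ and $\sum_\beta1/\beta!=e^r$, we conclude that, uniformly in $t$,

$$\Psi_S^t(x)=\Psi(x_S)+D\Psi(x_S)(x-x_S)+O(\Lambda^{-2})\qquad\text{on }\Omega_S. \tag{14}$$

The same expansion holds for $\Psi$ at the real points of $\Omega_S$.

**Step 3: a polynomial scheme.** Given a tame input, put $V_0^t:=0$ and

$$V_{k+1}^t:=V_k^t+\gamma_{k+1}B_{S_k}^t(\Xi_k,V_k^t).$$

Here $S_k$ is the fine cube containing the real point $(\Xi_k,V_k^0)$ obtained for $t=0$. In particular, $S_k$ does not depend on $t$.

We show by induction that this is well defined and that, for a suitable constant $C_1$,

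$$|V_k^t-V_k|\le C_1\Lambda^{-2}\qquad\text{for all admissible }t. \tag{15}$$

Assume (15) at index $k$. By Lemma 8, the cube $S_k$ exists. Both $P_k$ and $(\Xi_k,V_k^t)$ are within $2C_1\Lambda^{-2}$ of a point of $S_k$, so they lie in $\Omega_{S_k}$. By (14),

$$V_{k+1}^t-V_{k+1}=\big(\mathrm{Id}+\gamma_{k+1}D_yB(x_{S_k})\big)(V_k^t-V_k)+O(\gamma_{k+1}\Lambda^{-2}),$$

with an implied constant independent of $C_1$. The matrix is real, so (11) bounds its norm on $\mathbb C^d$ by $1-c\gamma_{k+1}$. This closes the induction if $C_1$ is large enough.

The function $G(t):=F_{S_M}^t(\Xi_M,V_M^t)$ is a polynomial in $t$ with real coefficients. By (14) and (15), $|G(t)-f(X_M)|\le1$ for $|t|_\infty\le\Lambda^{-2}$. For $t=t(\pi)$ the scheme is real, and (11) and (13) give $|V_k^{t(\pi)}-V_k|\le Ce^{-2\ell}$. Therefore

$$|G(t(\pi))-f(X_M)|\le Ce^{-2\ell}.$$

Apply Cauchy's estimates to $z\mapsto G(zt(\pi))-f(X_M)$ on the disc $|z|\le e^{J/2}$. The homogeneous part of $G$ of degree $i\ge1$ has modulus at most $e^{-iJ/2}$ at $t(\pi)$. Let $\hat G$ be the part of $G$ of total degree at most $I:=\lceil4\ell/J\rceil$. Then

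$$|\hat G(t(\pi))-f(X_M)|\le Ce^{-2\ell}\le e^{-\ell}. \tag{16}$$

The number of monomials of degree at most $I$ is at most $(N+1)^I\le\exp(C\ell/\ln\Lambda)=e^{o(\ell)}$.

**Step 4: counting.** Call a *record* a set of at most $\ell^{(r+1)/(r+2)}$ possible pairs $(Q,\bar\Psi_Q)$. By Step 1, there are at most $e^{o(\ell)}$ records. For a record $\omega$, let $\mathcal P^\omega$ be the set of problems whose coarse polynomials agree with $\omega$ on the cubes that it lists. Let $\mathcal V_\ell$ be spanned by the functions

$$\pi\mapsto\mathbf 1_{\mathcal P^\omega}(\pi)\,t(\pi)^\alpha,\qquad\omega\text{ a record},\quad|\alpha|\le I.$$

This space has dimension $e^{o(\ell)}$ and does not depend on the input.

Fix a tame input. For $\pi\in\mathcal P$, let $\omega(\pi)$ consist of the pairs $(Q,\bar\Psi_Q)$ such that $Q$ contains one of $S_0,\dots,S_M$. By Lemma 8 and (15), there are at most $C\Lambda_1^r\ell^{r/(r+1)+o(1)}$ such pairs. So $\omega(\pi)$ is a record.

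If $\pi'\in\mathcal P^{\omega(\pi)}$, induction on $k$ shows that $\pi'$ produces the same points $V_k^0$ and the same cubes $S_k$ as $\pi$. It therefore produces the same record and the same polynomial $G$. Thus the distinct sets $\mathcal P^{\omega(\pi)}$ partition $\mathcal P$, and the coefficients of $\hat G$ are constant on each of them. The approximation in (16) therefore belongs to $\mathcal V_\ell$. □

### 6.2. Choice of the signs

Consider steps $\gamma_1,\dots,\gamma_M\in(0,1/\ell]$ with $\Gamma_M\le2\ell\ln\ell$. Call a word $u\in\{-1,1\}^{qM}$ *good* if $u=v+w$ with

$$\max_k|\Xi_k(v)|\le\ln\ell,\qquad\sum_k|w_k|^2\le\ell\ln\ell.$$

For large $\ell$, a good word, or the concatenation of two good words, gives a tame input. Indeed, concatenation at most doubles each of the bounds.

**Lemma 9.** *For large $\ell$, a uniformly chosen word is good with probability at least $1-2e^{-(\ell\ln\ell)/16}$.*

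*Proof.* The set $A:=\{v:\max_k|\Xi_k(v)|\le\ln\ell\}$ is closed and convex. By Theorem 2, it suffices to show that $\mathbb P(u\in A)\ge1/2$.

Each coordinate of $\Xi_k(u)$ is a weighted sum of independent signs, with variance at most $1$. If $\Pi_k:=\prod_{i\le k}(1-\gamma_i)$, then $\Xi_k(u)/\Pi_k$ has independent symmetric increments. Cut the indices into $O(\ell\ln\ell)$ runs of total step at most $1$. On each run, $\Pi_k$ varies by a bounded factor. By the inequalities of Lévy and Hoeffding, the probability that $|\Xi_k(u)|$ exceeds $\ln\ell$ on a given run is at most $Ce^{-c(\ln\ell)^2}$. The sum over the runs tends to $0$. □

**Proposition 3.** *Let $\gamma_k=k^{-1/2}$. There is a sequence $\varepsilon_\ell\to0$ and, for each large $\ell$, a choice of $U_k\in\{-1,1\}^q$ for $2^\ell<k\le2^{\ell+1}$, with the following property. For every $\pi\in\mathcal P$ and every value $x$ of $X_{2^\ell}$,*

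$$\max_{2^\ell<n\le2^{\ell+1}}\Big|\sum_{2^\ell<k\le n}\gamma_k\big(f(X_{k-1})-\nu(f)\big)\Big|\le e^{\varepsilon_\ell\ell}(1+|x|),$$

*and $|X_{2^{\ell+1}}|\le\ell^2+|x|/2$.*

*Proof.* By Lemma 2(a), replacing $x$ by $0$ changes the sums by at most $C|x|$ and the final point by at most $|x|/2$. So assume $x=0$.

The steps under consideration have total duration of order $2^{\ell/2}$. Divide them into consecutive blocks $I_1,\dots,I_p$, each of duration between $\ell\ln\ell$ and $2\ell\ln\ell$. We shall use a good word $u^i$ on $I_i$. A scheme started from $0$ and driven by a good word stays within $C\ell$ of the origin, by Lemma 8. Each block contracts distances by a factor at most $1/2$. Hence $|X_k|\le C\ell$ throughout, whichever good words are chosen. This proves the second assertion.

For $i\ge2$ and $k\in I_i$, let $\tilde X_{k-1}$ be the value obtained by restarting the scheme from $0$ at the beginning of $I_{i-1}$. Then

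$$|X_{k-1}-\tilde X_{k-1}|\le C\ell e^{-c\ell\ln\ell}\le e^{-\ell}.$$

In the sum $\sum_{k\in I_i}\gamma_kf(\tilde X_{k-1})$, replace each $f(\tilde X_{k-1})$ by its approximation from Proposition 2. This gives an element

$$A_i=A_i(u^{i-1},u^i)\in\mathcal V_\ell,\qquad\|A_i\|_\infty\le\ell^3.$$

Summed over all blocks, the errors made in these two replacements are $O(2^{\ell/2}e^{-\ell})$.

For the moment, let the $u^i$ be independent and uniform among the good words. For unrestricted signs, Lemma 2(b) gives

$$|\mathbb Ef(\tilde X_{k-1})-\nu(f)|\le C2^{-\ell/2}.$$

The same bound holds for good words, by Lemma 9 and the bound $|f(\tilde X_{k-1})|\le C2^\ell$, which is valid for all signs. Hence, uniformly in $j$ and $\pi$,

$$\Big|\sum_{i=2}^j\Big(\mathbb EA_i(\pi)-\nu(f)\sum_{k\in I_i}\gamma_k\Big)\Big|\le C. \tag{17}$$

We now fix the words in two rounds. Put $A_1=A_{p+1}=0$. Every other $A_i$ depends on one word of odd index and one of even index. For odd $i$, the vector

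$$\mathbb E[A_i+A_{i+1}\mid u^i]-\mathbb E[A_i+A_{i+1}]$$

is a centred function of $u^i$, with norm at most $4\ell^3$. Its possible values therefore contain $0$ in their convex hull. By Theorem 3, the words of odd index can be fixed so that all partial sums of these vectors have norm at most $8\ell^3\dim\mathcal V_\ell$.

With these words fixed, consider for even $i$ the vector

$$A_i+A_{i+1}-\mathbb E[A_i+A_{i+1}\mid\text{words of odd index}].$$

It is a centred function of $u^i$ alone. A second application of Theorem 3 fixes the words of even index, with the same bound.

Any sum $\sum_{i\le j}(A_i-\mathbb EA_i)$ consists of one partial sum from each round and at most two further terms of norm at most $2\ell^3$. Thus

$$\max_j\Big\|\sum_{i\le j}(A_i-\mathbb EA_i)\Big\|_\infty\le C\ell^3\dim\mathcal V_\ell=e^{o(\ell)}.$$

The block $I_1$ and an incomplete last block contribute $O(\ell^3)$ to the sum in the statement. Together with (17), this proves the first assertion. □

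*Proof of Theorem 5(a).* Let $s_i:=1/2-1/(i+1)$. Any given class $\mathcal P_s(d,K)$ with $s<1/2$ embeds in $\mathcal P_{s_i}(i,i)$ for all large $i$, by adding unused coordinates that solve $dy=-y\,dt$.

Choose $i(\ell)\to\infty$ so slowly that, for all large $\ell$, Proposition 3 applies to the class with index $i(\ell)$ and gives $\varepsilon_\ell\le1/i(\ell)$. Use the resulting signs on $(2^\ell,2^{\ell+1}]$, and choose the finitely many remaining signs arbitrarily.

Now fix $\mathcal P_s(d,K)$. Both conclusions of Proposition 3 hold on this class from some $\ell_0$ onwards. The first $2^{\ell_0}$ iterates are bounded uniformly on the class, so $|X_{2^\ell}|=O(\ell^2)$ uniformly. Summing over $\ell\le\log_2n$ gives

$$\sup_{\pi\in\mathcal P_s(d,K)}\Big|\sum_{k=1}^n\gamma_k\big(f(X_{k-1})-\nu(f)\big)\Big|\le n^{o(1)}.$$

It remains to divide by $H_n\sim2\sqrt n$. □

## 7. Conclusions

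- For a general-purpose implementation of (2)–(3) on smooth, possibly degenerate diffusions, the choice $\gamma_n=\eta_n=n^{-1/3}$ with independent signs already has the best $L^2$ exponent. To improve it one must leave our notion of design, for instance by changing the scheme, using signed weights, or letting the inputs depend on the problem.

- The lower bounds use degenerate diffusions in $\mathbb R^3$ driven by one Brownian motion. They make no assertion about the subclasses of elliptic or gradient systems. For random designs they concern the $L^2$ error, not rates in probability.

- Below the threshold, dependent noise raises the exponent to $1/2$, with no ellipticity assumption and with the same signs in every dimension $d$. The proof gives no efficient way to generate these signs, and the terms $o(1)$ may decrease very slowly.

- The value of $\theta^*(1/2)$ remains open. By monotonicity, it lies in $[1/3,1/2]$.
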